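\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convex Nuisance Parameters Are Almost Free\\ in Structured Normal Means Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study structure recovery in Gaussian noise when each of $M$ hypotheses specifies the mean only up to an arbitrary convex set of nuisance values.
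We show that every such problem is nearly as easy as the hardest nuisance-free problem obtained by picking one point from each set.
The critical signal strengths differ by a factor $O(\sqrt{\log\log M})$, and by $O(\sqrt{\log p})$ when there are at most $p$ nuisance parameters.
The best previous general guarantee lost a factor $\sqrt{\log M}$.
We prove that this loss is unavoidable for estimators with convex acceptance regions, and that maximum likelihood can lose $\sqrt{M}$.
Our estimator prunes the hypotheses in stages, using barycenters of the sets that remain.
It also tolerates nuisance values that change adversarially during the experiment, and in that model we show that the factor $\sqrt{\log\log M}$ is optimal.
As consequences we obtain near-optimal experimental designs and a dimension-free minimax rate for selection from pairwise comparisons.
\end{abstract}

\section{Introduction}
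In most recovery problems the structure of interest does not determine the distribution of the data.
The entries of a bicluster have unknown heights, an anomaly sits on an unknown background, and knowing the winner of a tournament says nothing about how the losers compare.
These unknown quantities are \emph{nuisance parameters}, and there may be nearly as many of them as there are observations.

Without nuisance parameters, recovery has a general theory.
Krishnamurthy~\cite{K} showed that a single sum of exponentiated distances determines the minimax rate for any finite family of Gaussian means, and that maximum likelihood attains this rate.
He left the treatment of nuisance parameters as an open problem.
We address it for all problems in which the nuisance values compatible with each hypothesis form a convex set.

Our framework is as follows.
A problem is a family $\Ccal=\{C_1,\ldots,C_M\}$ of $M\ge2$ nonempty convex subsets of $\RR^d$.
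We observe $y\sim\PP_v=\Ncal(v,I_d)$, where $v\in C_j$, and we must recover $j$.
The \textbf{minimax risk}, over possibly randomized estimators $T$, is
\begin{align}
\Rcal(\Ccal)=\inf_T\ \max_{j\in[M]}\ \sup_{v\in C_j}\ \PP_v[T(y)\ne j].
\end{align}
Error probabilities are continuous in $v$, so we take the sets to be closed.

A \textbf{transversal} of $\Ccal$ is a family $\Vcal=\{v_1,\ldots,v_M\}$ with $v_j\in C_j$ for each $j$.
It is the problem we would face if an oracle disclosed the nuisance value attached to every hypothesis, so $\Rcal(\Vcal)\le\Rcal(\Ccal)$.
For two convex hypotheses it is classical that the hardest transversal attains equality.
We ask how much of this principle survives when there are many hypotheses.
Our contributions are the following.
\begin{enumerate}
\item We give upper and lower bounds on $\Rcal(\Ccal)$ for every convex family (Theorem~\ref{thm:main}).
They show that the hardest transversal determines the critical signal strength up to $O(\sqrt{\log\log M})$, and up to a constant when the number of nuisance parameters is bounded.
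\item We construct an estimator that attains the upper bound, and give a finer multiscale bound on its risk (Theorem~\ref{thm:spread}).
\item When the nuisance values may drift adversarially, we show that their worst-case cost is exactly of order $\sqrt{\log\log M}$ (Theorem~\ref{thm:drift}).
We do not know whether this factor is needed for fixed nuisance values.
\item We reduce near-optimal experimental design to a convex program (Corollary~\ref{cor:design}).
We also solve a selection problem on which the two standard general-purpose methods miss the minimax rate (Section~\ref{sec:examples}).
\end{enumerate}

Throughout, $[M]=\{1,\ldots,M\}$, norms and distances are Euclidean, and $\Phi$ is the standard normal distribution function.
We write $p$ for the largest affine dimension of a set in $\Ccal$, which counts the nuisance parameters.
The family at signal strength $\mu$ is $\mu\Ccal=\{\mu C_1,\ldots,\mu C_M\}$.

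\section{Related Work}
Minimax recovery has been analyzed for many particular structures~\cite{KBRS,TC}, sometimes with unequal and unknown signal heights~\cite{BIS}.
The general result of~\cite{K} is the case $p=0$ of our setting.

The theory of two convex hypotheses goes back to Le Cam~\cite{LC}, Burnashev~\cite{Bu} and Birg\'e~\cite{Bi}.
In Gaussian noise, the optimal test is the affine test between the two closest points.
Brand\~ao et al.~\cite{BHLP} study two convex hypotheses when an adversary chooses the distribution of each sample adaptively.

The closest work to ours is that of Goldenshluger, Juditsky and Nemirovski~\cite{GJN}; see also~\cite{JNseq,JNbook}.
For $M$ convex hypotheses they accept a hypothesis when it wins all of its suitably shifted pairwise affine tests.
The risk is at most the spectral norm of the matrix of pairwise risk bounds.
At error level $\delta$, this is optimal up to a factor of order $1+\log M/\log(1/\delta)$ in sample size, or equivalently in squared signal strength.
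Theorem~\ref{thm:main} replaces this factor by its logarithm.
Proposition~\ref{prop:fail} shows that a sharper analysis of their test could not achieve this.

Some assumption like convexity is needed.
Distinguishing the origin from a sphere in $\RR^d$ requires a radius of order $d^{1/4}$~\cite{IS}, although a constant radius suffices for every transversal.
Such detection problems are governed by different geometric quantities~\cite{APV}.

Our proofs borrow several standard devices.
We split a Gaussian observation into independent copies as in~\cite{Nem}, and we use exponential weights with capped coordinates as in online learning~\cite{HW,WK}.
Elimination in stages is familiar from adaptive sensing~\cite{HCN}, although here all data are collected in advance.
The lower bound for drifting nuisance uses the auxiliary variable of slice sampling~\cite{Neal}.

\section{Main Results}
We first bound the minimax risk and describe the estimator, and then treat drifting nuisance and experimental design.
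All proofs are in Appendix~\ref{app}.

\subsection{Bounds on the Minimax Risk}
\begin{definition}
For $\alpha>0$, the \textbf{Exponentiated Distance Function} (EDF) of $\Ccal$ is
\begin{align}
W(\Ccal,\alpha)=\max_{j\in[M]}\ \sup_{v\in C_j}\ \sum_{k\ne j}\exp\left(-\frac{\dist(v,C_k)^2}{\alpha}\right).
\end{align}
\end{definition}
For singletons this is the function introduced in~\cite{K}, and in general it is the supremum of that function over transversals.
It matters that the supremum over $v$ is outside the sum.
A set may be close to many others even though each of its points is close to only a few, and pairwise distances between sets cannot detect this.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/4]$ and let
\begin{align}\label{eq:L}
L=\left\lceil\log_2\left(1+\frac{\min\{\log M,\ p+1\}}{\log(1/\delta)}\right)\right\rceil .
\end{align}
If $W(\Ccal,400L)\le\delta$, then $\Rcal(\Ccal)\le\delta$.
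Conversely, if $\Rcal(\Vcal)\le\delta$ for every transversal $\Vcal$, and in particular if $\Rcal(\Ccal)\le\delta$, then $W(\Ccal,1/2)\le\delta$.
\end{theorem}

Since $W(\mu\Ccal,\mu^2\alpha)=W(\Ccal,\alpha)$, the two halves combine to answer our question.

\begin{corollary}\label{cor:transversal}
If every transversal of $\Ccal$ has minimax risk at most $\delta\le1/4$, then $\Rcal(\mu\Ccal)\le\delta$ whenever $\mu^2\ge800L$.
\end{corollary}

The sets may be unbounded and of any shape, and the ambient dimension plays no role.
In combinatorial problems $\log M$ is typically polynomial in the problem size.
The earlier loss of $\log M$ in squared signal strength is then polynomial, while $L$ is logarithmic.
When $p$ is bounded, so is $L$, and the theorem identifies the minimax rate.
We have not optimized the numerical constants.

\subsection{Barycentric Pruning}
The estimator exploits the separation of groups of hypotheses, which can be much larger than the separation of pairs.

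\begin{definition}
For $2\le m\le M$, the \textbf{spread} of $\Ccal$ at size $m$ is
\begin{align}
\Gamma(m)=\min_{A\subset[M],\,|A|=m}\ \inf_{x\in\RR^d}\ \frac1m\sum_{k\in A}\dist(x,C_k)^2 .
\end{align}
For $m>M$ we put $\Gamma(m)=\infty$.
\end{definition}

Say that an observation from $\Ncal(v,\eta^{-1}I_d)$ has \emph{precision} $\eta$.
By adding noise, we can split $y$ into independent observations with any prescribed precisions that sum to one.
Assume for now that the sets are compact and that their union has diameter at most $D$.

The routine $\textsc{Prune}(S,m,\tau)$ shortens a list $S\subset[M]$ to at most $m-1$ entries.
If $|S|<m$, it returns $S$.
Otherwise it takes fresh observations $y_1,\ldots,y_N$, each of precision $\eta=\tau/N\le1/(5D^2)$, sets the scores $s\in\RR^S$ to zero, and does the following for $t=1,\ldots,N$.
\begin{enumerate}
\item Let $w$ maximize $\ip{w}{s}+H(w)$ over probability vectors on $S$ with all entries at most $1/m$, where $H$ is the Shannon entropy.
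\item Let $x$ be the least-norm minimizer of $\sum_{k\in S}w_k\dist(x,C_k)^2$.
Let $u_k$ be the vector from $x$ to its projection onto $C_k$.
\item For each $k\in S$, add $\Delta_k=\eta\left(\frac12\ip{u_k}{y_t-x}-\frac38\|u_k\|^2\right)$ to $s_k$.
\end{enumerate}
It returns the $m-1$ hypotheses with the largest scores, breaking ties by index.

The routine never estimates the nuisance parameters, and it works for two reasons.
By convexity, the true set $C_j$ lies beyond the supporting hyperplane with normal $u_j$, so the true score tends to rise whatever the nuisance value.
By optimality of the barycenter $x$, we have $\sum_kw_ku_k=0$, so the unknown mean cancels from the weighted average of the updates.
This average is negative and proportional to a weighted spread, which the cap keeps above $\Gamma(m)$.
Applying the routine repeatedly, with decreasing list sizes, gives the following bound.

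\begin{theorem}\label{thm:spread}
Let $1=n_0<n_1<\cdots<n_r$ be integers with $n_r\ge M$, and let $\tau_0,\ldots,\tau_{r-1}>0$ have sum at most one.
For every convex family,
\begin{align}\label{eq:spread}
\Rcal(\Ccal)\le\sum_{\ell=0}^{r-1}\sqrt{\frac{n_{\ell+1}}{n_\ell+1}}\ \exp\left(-\frac{\tau_\ell\,\Gamma(n_\ell+1)}{16}\right).
\end{align}
\end{theorem}

A small EDF forces $\Gamma(m)$ to grow at least like $\log m$.
A constant amount of precision then takes a list to about the square root of its size, which explains the iterated logarithm in~\eqref{eq:L}.
The dependence on $p$ comes from a preliminary least-squares step that leaves at most $2^{p+1}$ candidates.
The next statement locates the gap between our upper and lower bounds.

\begin{corollary}\label{cor:summax}
Fix $\delta\in(0,1/4]$ and let $n_\ell=\lceil1/\delta\rceil^{2^\ell-1}$.
For each $\ell\ge0$ with $n_\ell<M$, put $b_\ell=\log(n_\ell/\delta)/\Gamma(n_\ell+1)$. Then
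\begin{align*}
\sum_\ell b_\ell\le\frac1{48}\quad\Longrightarrow\quad\Rcal(\Ccal)\le\delta\quad\Longrightarrow\quad\max_\ell b_\ell\le8 .
\end{align*}
\end{corollary}
Thus the bounds match up to a constant whenever the sum is comparable to its largest term.

\subsection{Drifting Nuisance Parameters}
Nuisance values need not stay fixed during an experiment.
In the \textbf{drifting model} with $K$ rounds, we observe $y_t\sim\Ncal(v_t,KI_d)$ for $t=1,\ldots,K$.
The hypothesis $j$ is fixed, but an adversary chooses each $v_t\in C_j$ using the earlier observations and private randomness.
Let $\Rcal_{\rm drift}(\Ccal)$ be the supremum over $K$ of the minimax risk in this model.
If $v_t$ is constant, the average of the observations is sufficient and has law $\PP_v$.
Hence $\Rcal_{\rm drift}(\Ccal)\ge\Rcal(\Ccal)$, and the lower bound of Theorem~\ref{thm:main} still applies.

\begin{theorem}\label{thm:drift}
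Fix $\delta\in(0,1/4]$ and let $L_M=\lceil\log_2(1+\log M/\log(1/\delta))\rceil$.
\begin{enumerate}
\item[(a)] If the sets are compact and $W(\Ccal,200L_M)\le\delta$, then $\Rcal_{\rm drift}(\Ccal)\le\delta$.
\item[(b)] There is a universal constant $L_0$ such that, whenever $L_M\ge L_0$, some family of $M$ polytopes satisfies
$W(\Ccal,L_M/64)\le\delta$ and $\Rcal_{\rm drift}(\Ccal)\ge1/2$.
\end{enumerate}
\end{theorem}

In the worst case, therefore, drifting convex nuisance parameters cost a factor $\Theta(L_M)$ in squared signal strength, with the correct dependence on both $M$ and $\delta$.

\subsection{The Experimental Design Setting}
As in~\cite{K}, a design $B\in\RR_+^d$ observes coordinate $i$ with precision $B(i)$ and has budget $\|B\|_1$.
Let $\tau^\star(\Ccal,\delta)$ be the infimum of the budgets of designs with minimax risk at most $\delta$.
Define $W(\Ccal,\alpha,B)$ like the EDF, with distances measured by $\|z\|_B^2=\sum_iB(i)z(i)^2$.

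\begin{corollary}\label{cor:design}
The function $B\mapsto W(\Ccal,1,B)$ is convex.
For $\delta\le1/4$, the value
\[
\hat\tau=\inf\{\|B\|_1: B\in\RR^d_+,\ W(\Ccal,1,B)\le\delta\}
\]
of the resulting convex program satisfies $\hat\tau/2\le\tau^\star(\Ccal,\delta)\le400L\,\hat\tau$, with $L$ as in~\eqref{eq:L}.
\end{corollary}

The same holds for non-interactive linear measurements $y\sim\Ncal(Av,I)$ with budget $\|A\|_F^2$.
In that case $B=A^TA$ ranges over positive semidefinite matrices, $\|z\|_B^2=z^TBz$, and the budget is the trace of $B$.

\section{Examples}\label{sec:examples}
We consider selection among $n$ items from one round of noisy comparisons.
For each pair $a<b$ we observe $y_{ab}\sim\Ncal(\theta_{ab},1)$, and we write $\theta_{ba}=-\theta_{ab}$ and $y_{ba}=-y_{ab}$.

\subsection{Dominant $k$-Sets}
Let $1\le k<n$, and suppose that every member of an unknown set $S$ of $k$ items beats every non-member by at least $\mu$.
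The hypotheses are
\[
C_S=\{\theta:\ \theta_{ab}\ge\mu\ \text{ for all }a\in S,\ b\notin S\}.
\]
All other comparisons are arbitrary and need not be transitive.
There are $\binom nk$ hypotheses and $\binom n2$ nuisance parameters, one for each observation.

\begin{corollary}\label{cor:topk}
For all $n$, $k$ and $\mu>0$, this family satisfies $\Phi(-\mu)\le\Rcal(\Ccal)\le3e^{-\mu^2/250}$.
\end{corollary}

A constant margin is thus necessary and sufficient, whatever $n$ and $k$ are.
At such a margin, a constant fraction of the comparisons that define $S$ can have the wrong sign.
The proof shows that $\Gamma(m)$ grows at least like $\mu^2\log^2m$, so the precisions required by the stages form a geometric series.

\subsection{A Single Winner}
The case $k=1$, in which $M=n$, separates our estimator from the two standard approaches.

\begin{proposition}\label{prop:fail}
Let $k=1$.
\begin{enumerate}
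\item[(a)] Suppose an estimator outputs $j$ exactly when $y\in A_j$, where $A_1,\ldots,A_M$ are disjoint convex sets.
Then its maximum risk is at least $\min\{1/2,\ 1-\Phi(\mu)^{(M-1)/2}\}$.
\item[(b)] The maximum likelihood estimator $\arg\min_j\dist(y,C_j)$ has maximum risk tending to one as $M\to\infty$ whenever $\mu^2\le M/10$.
\end{enumerate}
\end{proposition}

Part (a) covers every rule that accepts the winner of all pairwise affine tests.
These rules need $\mu$ of order $\sqrt{\log M}$ and maximum likelihood needs order $\sqrt M$, whereas barycentric pruning succeeds at constant $\mu$.

\section{Discussion}
For convex nuisance parameters, one local count of nearby hypotheses describes the minimax risk and the optimal design up to a doubly logarithmic factor.
In particular, lower bounds lose at most this factor if they fix a single nuisance value for each hypothesis.

Two questions remain.
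The first is whether $L$ in Theorem~\ref{thm:main} can be replaced by a universal constant.
By Theorem~\ref{thm:drift}, a proof would have to use the fact that the mean does not drift.
The second is computational.
Each step of our estimator solves a convex problem involving up to $M$ sets, and combinatorial families call for implicit implementations.

\begin{thebibliography}{99}
\bibitem{APV} P.~Abdalla, G.~Paouris, and R.~Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.
\bibitem{Bi} L.~Birg\'e. Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probability and Mathematical Statistics}, 1984.
\bibitem{BHLP} F.~Brand\~ao, A.~Harrow, J.~Lee, and Y.~Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Transactions on Information Theory}, 2020.
\bibitem{Bu} M.~Burnashev. On the minimax detection of an inaccurately known signal in a white Gaussian noise background. \emph{Theory of Probability and Its Applications}, 1979.
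\bibitem{BIS} C.~Butucea, Yu.~Ingster, and I.~Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM: Probability and Statistics}, 2015.
\bibitem{GJN} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics}, 2015. arXiv:1311.6765.
\bibitem{HCN} J.~Haupt, R.~Castro, and R.~Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem{HW} M.~Herbster and M.~Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 2001.
\bibitem{IS} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JNseq} A.~Juditsky and A.~Nemirovski. On sequential hypotheses testing via convex optimization. arXiv:1412.1605, 2014.
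\bibitem{JNbook} A.~Juditsky and A.~Nemirovski. \emph{Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
\bibitem{KBRS} M.~Kolar, S.~Balakrishnan, A.~Rinaldo, and A.~Singh. Minimax localization of structural information in large noisy matrices. In \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{K} A.~Krishnamurthy. Minimax structured normal means inference. arXiv:1506.07902, 2015.
\bibitem{Neal} R.~Neal. Slice sampling. \emph{Annals of Statistics}, 2003.
\bibitem{Nem} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.
\bibitem{LC} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1973.
\bibitem{TC} E.~T\'anczos and R.~Castro. Adaptive sensing for estimation of structured sparse signals. arXiv:1311.7118, 2013.
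\bibitem{WK} M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{Journal of Machine Learning Research}, 2008.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We use two elementary facts.
First, $W(\Ccal,\alpha)$ is nondecreasing in $\alpha$, and
\begin{align}\label{eq:square}
W(\Ccal,\alpha/2)\le W(\Ccal,\alpha)^2,
\end{align}
because $\sum_ka_k^2\le(\sum_ka_k)^2$ for nonnegative $a_k$.

Second, let $y\sim\PP_v$ and let $\eta_t>0$ sum to one.
Draw independent $\zeta_t\sim\Ncal(0,\eta_t^{-1}I_d)$ and set $y_t=y+\zeta_t-\sum_i\eta_i\zeta_i$.
A covariance computation shows that the $y_t$ are independent, with mean $v$ and precisions $\eta_t$.

\subsection{Proof of Theorem~\ref{thm:spread}}
We begin with one call to \textsc{Prune}, allowing the mean to drift.

\begin{lemma}\label{lem:prune}
Let the sets $C_k$, $k\in S$, be compact and convex, with a union of diameter at most $D$.
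Let $j\in S$ and $2\le m\le|S|$.
Suppose that $(y_t)$ is adapted to a filtration $(\Fcal_t)$ and that, given $\Fcal_{t-1}$, it has law $\Ncal(v_t,\eta^{-1}I_d)$ for some $\Fcal_{t-1}$-measurable $v_t\in C_j$.
Then
\[
\PP\big[j\notin\textup{\textsc{Prune}}(S,m,\tau)\big]\le\sqrt{|S|/m}\ \exp\left(-\tau\Gamma(m)/16\right).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{W}$ be the set of probability vectors on $S$ with entries at most $1/m$, and define
\[
\Psi(s)=\max_{w\in\mathcal{W}}\ \ip{w}{s}+H(w),\qquad\text{so that}\quad\Psi(0)=\log|S|.
\]

\textbf{Increments of the potential.}
The maximizer $w$ has positive entries, since the uniform vector is feasible and $H$ has infinite slope at zero.
First-order optimality gives $\ip{w'-w}{s-\log w}\le0$ for all $w'\in\mathcal{W}$.
Hence, for every $\Delta\in\RR^S$ and $w'\in\mathcal{W}$,
\begin{align*}
\ip{w'}{s+\Delta}+H(w')
&=\ip{w'}{s-\log w}+\sum_kw'_k\log\frac{w_ke^{\Delta_k}}{w'_k}
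\ \le\ \Psi(s)+\log\sum_kw_ke^{\Delta_k},
\end{align*}
where the second term is bounded by Jensen's inequality. Therefore
\begin{align}\label{eq:potential}
e^{\Psi(s+\Delta)}\le e^{\Psi(s)}\sum_kw_ke^{\Delta_k}.
\end{align}

\textbf{Properties of the barycenter.}
Fix a step $t$. The quantities $w$, $x$ and $u_k$ are $\Fcal_{t-1}$-measurable.
The function minimized by $x$ is convex, coercive and differentiable, with gradient $-2\sum_kw_ku_k$. Thus
\begin{align}\label{eq:balance}
\sum_kw_ku_k=0 .
\end{align}
In particular, $x$ is a convex combination of its projections $x+u_k$, so $\|u_k\|\le D$ and $\|v_t-x\|\le D$.
Since $w_k\le1/m$, the $w$-average of the numbers $\|u_k\|^2$ is at least the average of the $m$ smallest. This gives
\begin{align}\label{eq:cap}
\sum_kw_k\|u_k\|^2\ge\Gamma(m).
\end{align}
Finally, $v_t\in C_j$ and $x+u_j$ is the projection of $x$ onto $C_j$. So $\ip{u_j}{v_t-x-u_j}\ge0$, that is,
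\begin{align}\label{eq:support}
\ip{u_j}{v_t-x}\ge\|u_j\|^2 .
\end{align}

\textbf{The true score.}
Given $\Fcal_{t-1}$, each $\Delta_k$ is Gaussian with mean $\eta(\frac12\ip{u_k}{v_t-x}-\frac38\|u_k\|^2)$ and variance $\eta\|u_k\|^2/4$.
By~\eqref{eq:support}, the mean of $\Delta_j$ is at least half its variance, so $\EE[e^{-\Delta_j}\mid\Fcal_{t-1}]\le1$.
The final scores therefore satisfy
\begin{align}\label{eq:true}
\EE\,e^{-s_j}\le1 .
\end{align}

\textbf{Decay of the potential.}
We have $\EE[e^{\Delta_k}\mid\Fcal_{t-1}]=e^{z_k}$, where $z_k=\eta(\frac12\ip{u_k}{v_t-x}-\frac14\|u_k\|^2)$.
Since $|z_k|\le\frac34\eta D\|u_k\|$ and $\eta D^2\le1/5$, we get $|z_k|\le1$ and $z_k^2\le\eta\|u_k\|^2/8$.
The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with~\eqref{eq:balance} and~\eqref{eq:cap}, gives
\[
\sum_kw_ke^{z_k}\le1-\frac{\eta}{8}\sum_kw_k\|u_k\|^2\le e^{-\eta\Gamma(m)/8}.
\]
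Applying~\eqref{eq:potential} at each of the $N$ steps, the final scores satisfy
\begin{align}\label{eq:decay}
\EE\,e^{\Psi(s)}\le|S|\,e^{-\tau\Gamma(m)/8}.
\end{align}

\textbf{Conclusion.}
If $j$ is discarded, then $m$ hypotheses, including $j$, have scores at least $s_j$.
The uniform distribution on them lies in $\mathcal{W}$, so $\Psi(s)\ge s_j+\log m$.
By the Markov and Cauchy--Schwarz inequalities, this event has probability at most
\[
m^{-1/2}\,\EE\,e^{(\Psi(s)-s_j)/2}\le m^{-1/2}\big(\EE\,e^{\Psi(s)}\big)^{1/2}\big(\EE\,e^{-s_j}\big)^{1/2}.
\]
Now apply~\eqref{eq:true} and~\eqref{eq:decay}.
\end{proof}

To prove the theorem, suppose first that the sets are compact.
Split $y$ into independent observations and start from $S=[M]$.
For $\ell=r-1,\ldots,0$, replace $S$ by $\textsc{Prune}(S,n_\ell+1,\tau_\ell)$, using fresh observations each time.
The list entering stage $\ell$ has at most $n_{\ell+1}$ entries, and the final list has one.
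Conditional on the earlier stages, Lemma~\ref{lem:prune} bounds the probability of losing the true hypothesis at stage $\ell$ by the $\ell$th term of~\eqref{eq:spread}.
A union bound gives the claim.

For general sets, fix $\epsilon\in(0,1)$ and first split off an observation of precision $\epsilon$.
A sufficiently large closed ball around it contains $v$ with probability at least $1-\epsilon$, for every $v$.
Intersect each set with this ball and discard the empty intersections.
The resulting sets are compact and convex, and their spreads are at least those of $\Ccal$.
Run the procedure above with precisions $(1-\epsilon)\tau_\ell$, and let $\epsilon\to0$ in the resulting bound on $\Rcal(\Ccal)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:summax}}
\textbf{Lower bound.}
Fix $j$ and $v_j\in C_j$, and for $k\ne j$ let $v_k$ be the point of $C_k$ nearest to $v_j$.
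Consider an estimator with maximum risk at most $\delta'<1$ on this transversal.
Let $\phi_k(y)\in[0,1]$ be the probability that it outputs $k$.
The likelihood ratio $d\PP_{v_k}/d\PP_{v_j}$ has second moment $e^{\|v_k-v_j\|^2}$ under $\PP_{v_j}$, so Cauchy--Schwarz gives
\[
(1-\delta')^2\le(\EE_{v_k}\phi_k)^2\le e^{\|v_k-v_j\|^2}\,\EE_{v_j}\phi_k .
\]
Since $\sum_{k\ne j}\EE_{v_j}\phi_k\le\delta'$, it follows that $\sum_{k\ne j}e^{-\|v_k-v_j\|^2}\le\delta'/(1-\delta')^2$.
Letting $\delta'\downarrow\delta$ yields $W(\Ccal,1)\le2\delta$.
By~\eqref{eq:square}, $W(\Ccal,1/2)\le4\delta^2\le\delta$.

\medskip
The upper bound requires two more lemmas.

\begin{lemma}\label{lem:edf}
If $W(\Ccal,\alpha)\le\delta\le1$, then $\Gamma(n+1)\ge\frac\alpha4\log(n/\delta)$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $|A|=n+1$, fix $x\in\RR^d$, and let $v_k$ be the projection of $x$ onto $C_k$.
For $j\in A$ we have $\sum_{k\in A\setminus\{j\}}e^{-\|v_j-v_k\|^2/\alpha}\le\delta$.
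Jensen's inequality then gives $\sum_{k\in A\setminus\{j\}}\|v_j-v_k\|^2\ge n\alpha\log(n/\delta)$.
The mean squared distance to $x$ is at least the variance, so
\[
\frac1{n+1}\sum_{k\in A}\|v_k-x\|^2\ge\frac{1}{2(n+1)^2}\sum_{j,k\in A}\|v_j-v_k\|^2\ge\frac{n\alpha}{2(n+1)}\log\frac n\delta\ge\frac\alpha4\log\frac n\delta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:screen}
Let $v\in C_j$ and $y'\sim\Ncal(v,2I_d)$.
The expected number of $k\ne j$ with $\dist(y',C_k)\le\dist(y',C_j)$ is at most $2^{(p+1)/2}\,W(\Ccal,32)$.
\end{lemma}
\begin{proof}
Write $y'=v+\sqrt2\,\xi$ with $\xi$ standard Gaussian.
Let $\Pi_k$ be the orthogonal projection onto the linear span of $C_k-v$, which has dimension at most $p+1$.
If $k$ is counted, some $z\in C_k$ has $\|y'-z\|\le\|y'-v\|$.
This means that $\|z-v\|^2\le2\sqrt2\,\ip{\Pi_k\xi}{z-v}$, which forces $\|\Pi_k\xi\|^2\ge\dist(v,C_k)^2/8$.
Since $\EE\,e^{\|\Pi_k\xi\|^2/4}\le2^{(p+1)/2}$, this has probability at most $2^{(p+1)/2}e^{-\dist(v,C_k)^2/32}$.
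Sum over $k$.
\end{proof}

\textbf{The schedule.}
Let $q=\lceil1/\delta\rceil$ and $n_\ell=q^{2^\ell-1}$.
Then $n_{\ell+1}=qn_\ell^2$, so $\sqrt{n_{\ell+1}/(n_\ell+1)}\le\sqrt{2n_\ell/\delta}\le n_\ell/\delta$.
Suppose that the precisions satisfy
\begin{align}\label{eq:enough}
\tau_\ell\,\Gamma(n_\ell+1)\ge48\log(n_\ell/\delta)\qquad\text{for every stage }\ell .
\end{align}
Then the stages lose the true hypothesis with total probability at most
\begin{align}\label{eq:total}
\sum_\ell\frac{n_\ell}{\delta}\left(\frac{\delta}{n_\ell}\right)^3\le2\delta^2\le\frac\delta2 .
\end{align}
Taking $\tau_\ell=48b_\ell$ in Theorem~\ref{thm:spread} proves the first implication of Corollary~\ref{cor:summax}.
The second follows from the lower bound and Lemma~\ref{lem:edf} with $\alpha=1/2$.

\textbf{Upper bound.}
Assume $W(\Ccal,400L)\le\delta$, and split off an observation $y'$ of precision $1/2$.
Keep the $\min\{M,2^{p+1}\}$ hypotheses whose sets are nearest to $y'$.
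By Lemma~\ref{lem:screen}, Markov's inequality and~\eqref{eq:square}, this loses the true hypothesis with probability at most
\[
W(\Ccal,32)\le W(\Ccal,64)^2\le\delta^2\le\delta/4 .
\]
Next, intersect the retained sets with a closed ball around $y'$ that contains $v$ with probability at least $1-\delta/4$.
Discard empty intersections, and answer arbitrarily if nothing remains.
The list now has at most $n_L$ entries, because~\eqref{eq:L} gives
\[
\log n_L\ge(2^L-1)\log(1/\delta)\ge\min\{\log M,\ p+1\}.
\]
Run the stages $\ell=L-1,\ldots,0$ on the remaining data, with $\tau_\ell=1/(2L)$.
Lemma~\ref{lem:edf} gives $\Gamma(n_\ell+1)\ge100L\log(n_\ell/\delta)$, so~\eqref{eq:enough} holds.
By~\eqref{eq:total}, the total error probability is at most $\delta/4+\delta/4+\delta/2=\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:drift}}
\textbf{Upper bound.}
Fix the number of rounds $K$.
Split each observation into $h$ pieces of precision $\eta=1/(Kh)$, where $h$ is a multiple of $L_M$ large enough that $\eta\le1/(5D^2)$.
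Order the pieces by round, and use the filtration generated by the pieces and the adversary's private randomness.
Each original observation is the average of its pieces, so this sequence satisfies the assumption of Lemma~\ref{lem:prune}.

Start from $S=[M]$, noting that $M\le n_{L_M}$.
Run the stages $\ell=L_M-1,\ldots,0$ on consecutive blocks of pieces, with $\tau_\ell=1/L_M$.
Lemma~\ref{lem:edf} with $\alpha=200L_M$ gives~\eqref{eq:enough}, so~\eqref{eq:total} bounds the risk.

\medskip
\textbf{Lower bound: the family.}
Let $n_*\ge4$ be a large universal constant, and set
\[
K=\left\lfloor\log_3\frac{\log M}{\log(n_*/\delta)}\right\rfloor,\qquad \rho(n)^2=\frac K8\log\frac n\delta,\qquad Q=M\rho(M).
\]
We have $\log(n_*/\delta)\le(1+\log n_*)\log(1/\delta)$ and $\log_32>1/2$.
Hence $K\ge L_M/2\ge1$ once $L_M$ exceeds a universal constant $L_0$.
In $\RR^M$, define
\[
C_j=\Big\{v\in[-Q,Q]^M:\ v(j)-\frac1{|A|}\sum_{k\in A}v(k)\ge\rho(|A|+1)\ \text{ for all nonempty }A\subset[M]\setminus\{j\}\Big\}.
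\]
For every $S\subset[M]$ containing $j$, this polytope contains
\[
v^{j,S}=\rho(|S|)\,e_j-Q\,\mathbf{1}_{[M]\setminus S}.
\]
Indeed, if $A\subset S$ then the margin is $\rho(|S|)\ge\rho(|A|+1)$, and otherwise it is at least $Q/M=\rho(M)$.

To bound the EDF, let $v\in C_j$, and let $k$ index the $i$th largest of the coordinates other than $j$.
Taking $A$ to be the $i$ largest such coordinates gives $v(j)-v(k)\ge\rho(i+1)$.
Every $z\in C_k$ has $z(k)\ge z(j)$, so $\dist(v,C_k)^2\ge\rho(i+1)^2/2$. Therefore
\[
W(\Ccal,L_M/64)\le W(\Ccal,K/32)\le\sum_{n\ge2}(\delta/n)^2\le\delta .
\]

\textbf{Lower bound: the adversary.}
Draw the true index $J$ uniformly from $[M]$, use $K$ rounds, and let $S_0=[M]$.
In round $t$ the adversary plays $v^{J,S_{t-1}}$.
After seeing $y_t$, it draws $U_t$ uniformly from $[0,1]$ and sets
\[
\Lambda_t(k)=\exp\left(\frac{\rho(|S_{t-1}|)\,y_t(k)}{K}\right),\qquad\Theta_t=U_t\Lambda_t(J),\qquad S_t=\{k\in S_{t-1}:\Lambda_t(k)\ge\Theta_t\}.
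\]
We reveal $\Theta_t$ to the statistician, which can only lower the Bayes risk.

We claim that the posterior of $J$ after round $t$ is uniform on $S_t$.
Assume this after round $t-1$.
As a function of $k\in S_{t-1}$, the likelihood of $y_t$ is proportional to $\Lambda_t(k)$.
The conditional density of $\Theta_t$ is $\mathbf{1}[\Theta_t\le\Lambda_t(k)]/\Lambda_t(k)$.
Their product is proportional to the indicator of $S_t$, which proves the claim.
Thus every estimator succeeds with probability at most $\EE[1/|S_K|]$.

It remains to show that $S_K$ is large.
Condition on $J$ and the first $t-1$ rounds, and suppose that $|S_{t-1}|=n\ge n_*/\delta$.
Write $y_t=v^{J,S_{t-1}}+\sqrt K\,\xi$ with $\xi$ standard Gaussian, and note that $\rho(n)/\sqrt K\le\frac12\sqrt{\log n}$.
With probability at least $1-n^{-1/8}$ we have $\xi(J)\le\frac12\sqrt{\log n}$.
In that case $S_t$ contains every $k\in S_{t-1}\setminus\{J\}$ with $\xi(k)\ge\sqrt{\log n}$.
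The number of such $k$ is binomial with mean $n^{1/2-o(1)}$.
If $n_*$ is large, Chebyshev's inequality shows that it is at least $n^{1/3}$ with probability at least $1-n^{-1/8}$. Hence
\[
\PP\big[\,|S_t|<n^{1/3}\,\big]\le2n^{-1/8}.
\]
Since $M^{3^{-K}}\ge n_*/\delta$, we can apply this bound in every round.
It follows that $|S_t|\ge M^{3^{-t}}$ for all $t\le K$, except with probability at most $2\sum_{i\ge1}n_*^{-3^i/8}$, which is at most $1/4$ for large $n_*$.
The success probability is therefore at most $1/4+1/n_*\le1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:design}}
The function $W(\Ccal,\alpha,B)$ is the supremum, over indices $j$ and transversals, of $\sum_{k\ne j}\exp(-\|v_j-v_k\|_B^2/\alpha)$.
Each such sum is convex in $B$, so the supremum is convex.

Regard $B$ as a matrix.
The experiment with design $B$ is equivalent to the isotropic experiment for the convex sets $B^{1/2}C_k$.
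These have dimension at most $p$, and their EDF is $W(\Ccal,\alpha,B)=W(\Ccal,1,B/\alpha)$.
By Theorem~\ref{thm:main}, if $B$ is feasible for the program, then the design $400LB$ has risk at most $\delta$.
Conversely, if $B$ has risk at most $\delta$, then $2B$ is feasible.
The argument applies equally to diagonal and general positive semidefinite $B$. \qed

\subsection{Calculations for the Examples}
\textbf{Dominant $k$-sets.}
For the lower bound, let $\theta_{ab}=\mu$ for all $a<b$, and obtain $\theta'$ by changing $\theta_{k,k+1}$ to $-\mu$.
These points have different dominant sets and lie at distance $2\mu$, so the risk is at least $\Phi(-\mu)$.

For the upper bound, we first show that
\begin{align}\label{eq:topk}
\Gamma(m)\ge\frac{3\mu^2}{\pi^2}\log^2m .
\end{align}
Let $S$ be uniform on a collection of $m$ distinct $k$-sets, and put $P_{ab}=\PP[a\in S,\,b\notin S]$.
Relabel the items so that $\PP[a\in S]$ is nonincreasing in $a$.
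Then $P_{ab}\ge P_{ba}$ whenever $a<b$.
For every $\theta$,
\[
\EE\dist(\theta,C_S)^2=\sum_{a<b}\left[P_{ab}(\mu-\theta_{ab})_+^2+P_{ba}(\mu+\theta_{ab})_+^2\right]\ge2\mu^2\sum_{a<b}P_{ba}=2\mu^2\,\EE\,I(S),
\]
where $I(S)$ counts the pairs $a<b$ with $a\notin S$ and $b\in S$.

A $k$-set is determined by the numbers of non-members preceding each of its members, and these numbers form an integer partition of $I(S)$.
For $t>0$, Jensen's inequality and the generating function for partitions give
\[
\log m-t\,\EE\,I(S)\le\log\sum_{|S'|=k}e^{-tI(S')}\le-\sum_{i\ge1}\log(1-e^{-ti})=\sum_{i\ge1}\frac{1}{i(e^{ti}-1)}\le\frac{\pi^2}{6t}.
\]
Taking $t=\pi^2/(3\log m)$ yields $\EE\,I(S)\ge3\log^2m/(2\pi^2)$, which proves~\eqref{eq:topk}.

Now apply Theorem~\ref{thm:spread} with $n_\ell=2^{2^\ell}-1$ and $\tau_\ell=2^{-\ell-1}$.
Since $3\log^22/(32\pi^2)>1/250$, the $\ell$th term of~\eqref{eq:spread} is at most $\beta^{2^\ell}$, where $\beta=\sqrt2\,e^{-\mu^2/250}$.
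If $\beta\le1/2$, the sum is at most $2\beta\le3e^{-\mu^2/250}$.
Otherwise the claimed bound exceeds one. \qed

\medskip
\textbf{Convex acceptance regions.}
Suppose that the maximum risk is below $1/2$.
Then $C_j\subset A_j$.
Otherwise $A_j$ would lie in a halfspace whose boundary passes through some $\theta\in C_j$, and $\PP_\theta[A_j]$ would be at most $1/2$.

For $j\ne i$, some nonzero linear form is at least a constant $c$ on $A_j$ and at most $c$ on $A_i$.
Being bounded below on $C_j$, it is a nonnegative combination of the coordinates $y_{jb}$.
Being bounded above on $C_i$, it is a nonnegative combination of the coordinates $y_{ai}$.
It is therefore a positive multiple of $y_{ji}$.
So there are thresholds $c_{ji}=-c_{ij}$ with $A_j\subset\{y:y_{ji}\ge c_{ji}\}$ for all $i\ne j$.

Some $j$ has $c_{ji}\ge0$ for at least $(M-1)/2$ indices $i$.
If $\theta_{ji}=\mu$ for all $i\ne j$, then $\PP_\theta[A_j]\le\Phi(\mu)^{(M-1)/2}$.
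This proves Proposition~\ref{prop:fail}(a). \qed

\medskip
\textbf{Maximum likelihood.}
Let $\theta_{1b}=\mu$ for $b\ge2$ and $\theta_{2b}=Q$ for $b\ge3$, so that item $1$ is the winner.
Write $y=\theta+\xi$. Then
\[
\dist(y,C_1)^2=\sum_{b\ge2}(-\xi_{1b})_+^2=M/2+O_P(\sqrt M).
\]
As $Q\to\infty$, the quantity $\dist(y,C_2)^2$ converges to $(2\mu+\xi_{12})_+^2$.
When $\mu^2\le M/10$, this limit is at most $2M/5+O_P(\sqrt M)$.
So the estimator prefers item $2$ to item $1$ with probability tending to one, which proves Proposition~\ref{prop:fail}(b). \qed

\end{document}
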